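# Multi-subgradient descent on strictly convex objectives: a sharp convergence condition and the Hölder exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when the iterates of the stochastic multi-subgradient descent algorithm converge to a point. The steps $t_k$ are square summable but not summable, with $t_{k+1}/t_k\to1$, and step $k$ uses $b_k$ samples. Consider convex problems whose means are coercive and strictly convex, with $\alpha$-Hölder gradients ($0<\alpha<1$) and a variance bound. Almost sure convergence holds on all such problems if and only if
$$\sum_k t_k^{(1+\alpha)/(1-\alpha)}<\infty\qquad\text{and}\qquad\sum_k t_k/b_k<\infty .$$
Without noise, all these step sequences therefore work exactly when $\alpha\ge1/3$. When the first series diverges, we construct two deterministic strongly convex functions on the plane for which almost every run has the whole Pareto set as its cluster set. This example satisfies the nearest Pareto point hypothesis of Poirion, Mercier and Désidéri. For uniformly strongly convex and Hölder samples and nonincreasing steps, that hypothesis allows one sample per step with two objectives, but not with eight.

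**Keywords** Multiobjective optimization · Stochastic · Nonsmooth · Almost sure convergence · Counterexample

## 1 Introduction

For one convex function with a minimizer and bounded subgradients, the stochastic subgradient method converges to a point whenever the steps form a σ-sequence: $\sum t_k=\infty$ and $\sum t_k^2<\infty$. Neither smoothness nor a growing sample is needed. With several objectives, the gradient is replaced by the shortest vector in the convex hull of the gradients [6,7]. Attouch et al. [2] proved that bounded trajectories of the resulting continuous dynamics converge for nonsmooth convex objectives. The discrete subgradient methods of [3,5] rely on an extra hypothesis, of the type that some point dominates all iterates.

Poirion, Mercier and Désidéri [12] introduced the stochastic multi-subgradient descent algorithm (SMSGDA); see [10] for the smooth version. Their main hypothesis, H5, says that the nearest Pareto point improves every objective in every sample. Their Theorem 3 asserts convergence to a point for every σ-sequence, but its proof concerns only the distance to the Pareto set. Without H5, the bias of the sampled direction can keep the iterates away from this set [15], and Liu and Vicente [9] reduce the bias by growing batches. For Lipschitz gradients and small steps, Chen [4] recently showed that the averaged stationarity measure tends to zero when $\sum_{k\le N}t_k/b_k=o(\sum_{k\le N}t_k)$. Such estimates do not say whether a run settles on a particular compromise between the objectives.

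We answer this question. Put $p=(1+\alpha)/(1-\alpha)$, where $\alpha$ is the Hölder exponent of the gradients, and let $(t_k)$ be a σ-sequence.

- For coercive strictly convex means and a variance bound, $\sum(t_k^p+t_k/b_k)<\infty$ gives convergence to a Pareto point, without H5 (Theorem 1).
- If $t_{k+1}/t_k\to1$, the condition $\sum t_k^p<\infty$ is necessary, even for two deterministic strongly convex objectives satisfying H5 (Theorem 3). In the nonsmooth case $p=1$, so every such σ-sequence fails on some problem.
- The condition $\sum t_k/b_k<\infty$ is necessary, even for three strongly convex quadratics (Theorem 4).
- Under H5, one sample per step suffices for two uniformly strongly convex and Hölder objectives, if the steps are nonincreasing and $\sum t_k^p<\infty$ (Theorem 2). With eight objectives it does not, even for Lipschitz gradients (Theorem 5).

Theorem 1 combines a Hölder estimate in the style of Nesterov [11] with the one-step inequality used in [4]. The main contributions are the three counterexamples and Theorem 2. Unlike in [15], the runs in our counterexamples approach the Pareto set and then travel along it forever.

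Related effects are known for one nonconvex function. Subgradient sequences may fail to converge [13], and oscillations can produce a drift along a manifold of minimizers [1]. Rescaling oscillating iterates by the step size is also used in [8]. Here every objective is strongly convex.

Section 2 collects the inequalities we need. Section 3 describes the algorithm and proves the convergence results. Section 4 contains the counterexamples.

## 2 Preliminaries

We use the Euclidean inner product and norm. The letters $c,C$ denote positive nonrandom constants that may change from line to line.

**Definition 1** Let $0\le\alpha<1$. A convex function $f:\mathbb R^n\to\mathbb R$ belongs to $\mathcal C_\alpha(L)$ if
$$\|g-g'\|\le L\left(\|x-x'\|^\alpha+\|x-x'\|\right)\quad\text{for all } g\in\partial f(x),\ g'\in\partial f(x'),$$
with the convention $0^0=1$. We write $\mathcal C_\alpha=\bigcup_L\mathcal C_\alpha(L)$ and
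$$p=\frac{1+\alpha}{1-\alpha}.$$

The linear term makes room for strongly convex functions. The class $\mathcal C_0$ contains nonsmooth functions. A convex function with Lipschitz gradient lies in every $\mathcal C_\alpha$.

**Lemma 1** [6,12] *A point $d$ of a closed convex set $K$ is its element of minimum norm if and only if $\langle g,d\rangle\ge\|d\|^2$ for all $g\in K$.*

**Lemma 2** *Let $0<\alpha<1$ and $f\in\mathcal C_\alpha(L)$. The following hold with $C=C(\alpha,L)$.*

*(a) For $0<t\le1/(4L)$ and all $x,d$,*
$$0\le f(x-td)-f(x)+t\langle\nabla f(x),d\rangle\le\tfrac t2\|d\|^2+Ct^p.$$

*(b) If $\|x-z\|\le1$ and $e=\nabla f(x)-\nabla f(z)$, then $\|e\|^2\le C\langle e,x-z\rangle^{1-1/p}$.*

*Proof* The first-order remainder of $f$ over a displacement of length $s$ lies in $[0,L(s^{1+\alpha}+s^2)]$.

(a) We have $Lt^2\|d\|^2\le t\|d\|^2/4$. If $\|d\|^{1-\alpha}\ge4Lt^\alpha$, then also $L(t\|d\|)^{1+\alpha}\le t\|d\|^2/4$. Otherwise $L(t\|d\|)^{1+\alpha}\le Ct^{1+\alpha+\alpha p}=Ct^p$.

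(b) Suppose $e\ne0$, and put $B=\langle e,x-z\rangle\le2L$. The function $h=f-\langle\nabla f(z),\cdot\rangle$ is minimal at $z$, and $h(x)-h(z)\le B$. Evaluating $h$ at $x-se/\|e\|$ gives $\|e\|\le B/s+L(s^\alpha+s)$ for all $s>0$. Hence $B>0$. Take $s=B^{1/(1+\alpha)}$ and use $2\alpha/(1+\alpha)=1-1/p$. □

We also use a standard fact about strongly convex objectives. Their Pareto set consists of the minimizers of their convex combinations, and the minimizer depends continuously on the weights.

## 3 The SMSGDA algorithm

### 3.1 Probabilistic prerequisites

Samples are independent copies of a random vector $W$. The σ-algebra generated by the samples drawn before step $k$ is $\mathcal F_k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Lemma 3** (Robbins–Siegmund [14]) *Let $V_k,u_k,v_k,z_k$ be nonnegative and adapted, with $\mathbb E_kV_{k+1}\le(1+u_k)V_k+v_k-z_k$. Almost surely on the event $\sum(u_k+v_k)<\infty$, the sequence $V_k$ has a finite limit and $\sum z_k<\infty$.*

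### 3.2 Problem statement

Let $f_1(x,w),\dots,f_m(x,w)$ be convex in $x\in\mathbb R^n$, with $f_i(x,W)$ integrable for each $x$. The problem is
$$\min_x\{F_1(x),\dots,F_m(x)\},\qquad F_i(x)=\mathbb E f_i(x,W).$$
Its Pareto set is denoted by $\mathcal P$.

If $F_i$ is differentiable at $x$, then almost surely so is $f_i(\cdot,W)$, and $\mathbb E\nabla f_i(x,W)=\nabla F_i(x)$. Indeed, the gap between the right and left partial derivatives is nonnegative and has mean zero.

### 3.3 The algorithm

Fix $X_0$, a σ-sequence $(t_k)$ of positive numbers, and integers $b_k\ge1$. Step $k$ is as follows.

1. Draw $b_k$ new samples, and let $\hat f_i$ be the average of $f_i(\cdot,w)$ over them.
2. Let $d_k$ be the element of minimum norm of $\operatorname{conv}\bigcup_i\partial\hat f_i(X_k)$.
3. Set $X_{k+1}=X_k-t_kd_k$.

The case $b_k=1$ is the algorithm of [12] with its exact common descent vector. Multiplying all objectives by $\eta>0$ has the same effect as replacing $t_k$ by $\eta t_k$.

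### 3.4 Convergences

Each result uses some of the following assumptions. The last one keeps its name from [12].

- **A1** Each $F_i$ has bounded sublevel sets.
- **A2** Each $F_i$ belongs to $\mathcal C_\alpha$.
- **A3** $\mathbb E\|\nabla f_i(x,W)-\nabla F_i(x)\|^2\le C(1+S(x))$ for all $i,x$, where $S=\sum_i(F_i-\min F_i)$.
- **H5** Each $x$ has a nearest point $x^\perp\in\mathcal P$ such that $f_i(x,w)-f_i(x^\perp,w)\ge c\|x-x^\perp\|^2$ for all $i,w$.

*Remark 1* Read literally, the hypotheses H1–H6 of [12] do not imply convergence to a point. Take $f_1=Wx$ and $f_2=-x$ on $\mathbb R$, with $W$ uniform on $\{3,-1\}$. Then $\mathcal P=\mathbb R$, all six hypotheses hold, and $X_{k+1}=X_k+t_k1_{\{W_k=-1\}}\to+\infty$ almost surely.

The case of interest is a bounded $\mathcal P$. There, the global subgradient bound H4 of [12] contradicts the quadratic growth in H5, so we do not impose it. In Section 4 the subgradients are bounded on bounded sets, and the runs we exhibit are bounded.

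**Theorem 1** *Assume A1–A3 with $0<\alpha<1$, and*
$$\sum_k t_k^p+\sum_k t_k/b_k<\infty.\tag{1}$$
*Almost surely, $(F_i(X_k))_i$ converges to the objective vector of a weakly Pareto optimal point. If the $F_i$ are strictly convex, then $X_k$ converges almost surely to a point of $\mathcal P$.*

**Theorem 2** *Let $m=2$, $b_k=1$ and $0<\alpha<1$. Suppose that all $f_i(\cdot,w)$ are $\mu$-strongly convex and lie in $\mathcal C_\alpha(L)$, and that H5 holds. If $(t_k)$ is nonincreasing and $\sum t_k^p<\infty$, then $X_k$ converges to a random point of $\mathcal P$, almost surely and in mean square.*

Theorem 2 needs an intermediate result. Let $a_i$ be the minimizer of $F_i$.

**Proposition 1** *Under the assumptions of Theorem 2, the following hold for almost every $w$.*

*(a) If $z$ is any nearest point to $x$ in $\mathcal P$, then $\langle\nabla f_i(z,w),x-z\rangle\ge0$.*

*(b) For each $z\in\mathcal P$ there is a unit vector $\tau(z)$, independent of $w$, with*
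$$\nabla f_1(z,w)=\ell_1\tau(z),\qquad\nabla f_2(z,w)=-\ell_2\tau(z),\qquad\mu\|z-a_i\|\le\ell_i\le C.$$

*Proof* Let $f$ be a sample function or a mean, and let $\Gamma'=-\nabla f(\Gamma)$. The upper right derivative of $\operatorname{dist}^2(\Gamma,\mathcal P)$ is at most $-2\langle\nabla f(\Gamma),\Gamma-\Gamma^\perp\rangle$. This is nonpositive by convexity and H5, so these flows preserve $\mathcal P$. In particular, a flow started at $z$ cannot get closer to $x$, which gives (a).

If $a_1=a_2$, then $\mathcal P=\{a_1\}$. By H5 this point minimizes every sample function, and (b) follows.

Suppose $a_1\ne a_2$. Two Pareto points with equal $F_1$ have equal $F_2$, and so coincide by strict convexity. Hence $F_1$ is a homeomorphism from the compact connected set $\mathcal P$ onto $[F_1(a_1),F_1(a_2)]$.

The flow $\Gamma_1$ of $F_1$ started at $a_2$ therefore covers $\mathcal P\setminus\{a_1\}$, with nonzero velocity there. Any $C^1$ curve $\Gamma$ in $\mathcal P$ starting at $z\ne a_1$ locally equals $\Gamma_1\circ(F_1\circ\Gamma_1)^{-1}\circ F_1\circ\Gamma$. Its initial velocity is thus a multiple of $\nabla F_1(z)$. At $z=a_2$, where $F_1$ is maximal on $\mathcal P$, the multiple is nonpositive.

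Apply this to the sample flows. We obtain $\nabla f_i(z,w)\in\mathbb R\nabla F_1(z)$ for $z\neq a_1$, and $\nabla f_2(a_2,w)\in\mathbb R_+\nabla F_1(a_2)$. The latter vector has mean zero, so it vanishes almost surely. The same argument applies with the indices exchanged. Thus $a_i$ minimizes $f_i(\cdot,w)$ for almost every $w$.

For $z\in\mathcal P\setminus\{a_i\}$, the parallel vectors $\nabla f_i(z,w)$ and $\nabla F_i(z)$ both have positive inner product with $z-a_i$, so they point the same way. For $z\ne a_1,a_2$, the two mean gradients point in opposite directions. This defines $\tau$. The bounds on $\ell_i$ follow from strong convexity and Definition 1. □

*Proof of Theorem 1* Put $e_{i,k}=\nabla\hat f_i(X_k)-\nabla F_i(X_k)$. By Lemma 1,
$$\langle\nabla F_i(X_k),d_k\rangle\ge\|d_k\|^2-\|e_{i,k}\|\|d_k\|\ge\tfrac34\|d_k\|^2-\|e_{i,k}\|^2 .$$
For large $k$, Lemma 2(a) gives
$$F_i(X_{k+1})\le F_i(X_k)-\tfrac14t_k\|d_k\|^2+t_k\|e_{i,k}\|^2+Ct_k^p.\tag{2}$$
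Moreover $\mathbb E_k\|e_{i,k}\|^2\le C(1+S(X_k))/b_k$.

Sum (2) over $i$ and apply Lemma 3. Almost surely $S(X_k)$ converges, so $(X_k)$ is bounded, and $\sum t_k\|d_k\|^2<\infty$. Lemma 3, applied to the partial sums of $\sum_kt_k\|e_{i,k}\|^2$, shows that this series is finite too. By (2), each $F_i(X_k)$ converges.

Since $\sum t_k=\infty$, the vectors $d_k$ and $e_{i,k}$ tend to zero along a common subsequence. Along a further subsequence, $X_k\to z$ and the weights of $d_k$ tend to some $\lambda$. Then $z$ minimizes $\sum\lambda_iF_i$. Every cluster point has the same objective values as $z$, and so minimizes the same function. Under strict convexity this minimizer is unique and Pareto optimal. □

*Proof of Theorem 2* Choose measurably a nearest point $z_k\in\mathcal P$ to $X_k$, and put $\rho_k=\|X_k-z_k\|$. Let $g_i$ and $h_i$ be the gradients of the current sample at $X_k$ and $z_k$, and let $e_i=g_i-h_i$. Write $d_k=\sum\lambda_ig_i$. Proposition 1(b) gives convex weights $\lambda^*$ with $\sum\lambda_i^*h_i=0$. Set
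$$\varepsilon_k=\max_i\|e_i\|,\qquad D_k=\sum_i\lambda_i\|e_i\|,\qquad B_k=\sum_i\lambda_i\langle e_i,X_k-z_k\rangle\ge\mu\rho_k^2 .$$

*Step 1: the distance tends to zero.* Proposition 1(a) and the minimality of $d_k$ give
$$\rho_{k+1}^2\le\rho_k^2-2t_kB_k+t_k^2\|d_k\|^2,\qquad\|d_k\|\le\sum_i\lambda_i^*\|e_i\|\le\varepsilon_k\le L(\rho_k^\alpha+\rho_k).\tag{3}$$
Hence $\rho_{k+1}^2\le(1-2\mu t_k+Ct_k^2)\rho_k^2+Ct_k^2$. So $\rho_k$ and $\varepsilon_k$ are bounded by nonrandom sequences tending to zero.

This settles the case $a_1=a_2$. From now on $\gamma=\mu\|a_1-a_2\|>0$, and $k$ exceeds a large nonrandom index.

*Step 2: a summability estimate.* We have
$$d_k=\sum_i\lambda_ie_i+(\lambda_1-\lambda_1^*)(h_1-h_2),\qquad\|h_1-h_2\|\ge\gamma.$$
Therefore
$$|\lambda_1-\lambda_1^*|\le(\|d_k\|+D_k)/\gamma\le2\varepsilon_k/\gamma.\tag{4}$$
By (3), $\|d_k\|\le D_k+\varepsilon_k|\lambda_1-\lambda_1^*|$. Once $\varepsilon_k\le\gamma/2$, this and (4) give $\|d_k\|\le3D_k$.

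Put $\beta=1-1/p$. Lemma 2(b) and Jensen's inequality give $D_k^2\le CB_k^\beta$. By Young's inequality, $t_k^2\|d_k\|^2\le t_kB_k+Ct_k^{p+1}$. Since the steps are nonincreasing, $R_k=\rho_k^2+t_k^p$ satisfies
$$R_{k+1}\le R_k-t_kB_k+Ct_k^{p+1}.$$
The concavity of $R\mapsto R^\beta$ and the bound $R_k^{-1/p}\le1/t_k$ yield
$$R_{k+1}^\beta\le R_k^\beta-\beta t_kB_kR_k^{-1/p}+Ct_k^p.$$
Thus $\sum t_kB_kR_k^{-1/p}\le C$.

If $B_k\ge t_k^p$, then $R_k\le(1+1/\mu)B_k$, and so $B_k^\beta\le CB_kR_k^{-1/p}$. Otherwise $t_kB_k^\beta\le t_k^p$. Consequently
$$\sum_kt_kD_k^2\le C\sum_kt_kB_k^\beta\le C.\tag{5}$$

*Step 3: motion along $\mathcal P$.* Fix a compact interval $J\subset(F_1(a_1),F_1(a_2))$, and let $G_k=\{F_1(X_k)\in J\}\in\mathcal F_k$. Constants may now depend on $J$.

On $G_k$ and for large $k$, the point $z_k$ stays away from $a_1$ and $a_2$. Hence $\ell_i\ge c$ and $\lambda_i^*\ge c$. By (4), $\lambda_i\ge c$ as well, so $\varepsilon_k\le CD_k$. Let
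$$\bar e_k=\nabla F_1(X_k)-\nabla F_1(z_k)=\mathbb E_ke_1.$$
By (5) and Jensen's inequality,
$$\mathbb E\sum_k1_{G_k}t_k\left(\varepsilon_k^2+\|\bar e_k\|^2\right)<\infty .$$

The inequalities $\langle g_i,d_k\rangle\ge0$ give $\ell_1\langle\tau(z_k),d_k\rangle\ge-\varepsilon_k^2$ and $\ell_2\langle\tau(z_k),d_k\rangle\le\varepsilon_k^2$. So $|\langle\nabla F_1(z_k),d_k\rangle|\le C\varepsilon_k^2$ on $G_k$. On that event, Lemma 2(a) gives
$$|F_1(X_{k+1})-F_1(X_k)|\le Ct_k\left(\varepsilon_k^2+\|\bar e_k\|^2\right)+Ct_k^p .$$

Almost surely, the increments of $F_1(X_k)$ that start in $J$ are therefore absolutely summable. All increments tend to zero, so $J$ is crossed only finitely often. Taking all $J$ with distinct rational endpoints shows that $F_1(X_k)$ converges.

Since $\rho_k\to0$ and $F_1$ is injective on $\mathcal P$, the sequence $X_k$ converges. It is uniformly bounded, so it also converges in mean square. □

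## 4 Counterexamples

### 4.1 The first series

**Theorem 3** *Let $0\le\alpha<1$, and let $(t_k)$ be a σ-sequence with $t_{k+1}/t_k\to1$ and $\sum t_k^p=\infty$. There are two deterministic strongly convex functions in $\mathcal C_\alpha$ on $\mathbb R^2$, satisfying H5, with $\mathcal P=[-1,1]\times\{0\}$ and the following property. For Lebesgue almost every $X_0$, the set of cluster points of $(X_k)$ is all of $\mathcal P$.*

The iterates will oscillate across $\mathcal P$ with amplitude about $h_k=t_k^{1/(1-\alpha)}$. Each oscillation moves them along $\mathcal P$ by a multiple of $t_kh_k^{2\alpha}=t_k^p$. The direction depends on which objective is steeper at that amplitude, and we make it alternate from one scale to the next. The following lemma controls the amplitude.

**Lemma 4** *There is $c_0\in(0,1)$, depending only on $\alpha$, with the following property. Let $(t_k)$ be as in Theorem 3, let $s_k=\eta t_k$ with $\eta\in[\frac12,1]$, and let $1\le K_k\to1$. Suppose that $y_k\ne0$ for all $k$ and*
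$$y_{k+1}=(1-s_k)y_k-s_kK_k\operatorname{sgn}(y_k)|y_k|^\alpha.\tag{6}$$
*Then for all large $k$ we have $|y_k|\le2h_k$, and $|y_l|\ge c_0h_l$ for at least one $l\in\{k,k+1\}$.*

*Proof* The sign of $y_k$ changes infinitely often. Otherwise, concavity would eventually give $|y_{k+1}|^{1-\alpha}\le|y_k|^{1-\alpha}-(1-\alpha)s_k$, which contradicts $\sum s_k=\infty$.

Put $z_k=|y_k|/s_k^{1/(1-\alpha)}$. Then
$$z_{k+1}=\theta_k\,|K_kz_k^\alpha-(1-s_k)z_k|,\qquad\theta_k\to1,$$
and the sign changes exactly when the expression between the bars is positive.

Let $\alpha>0$. Fix $M$ with $\max_{z\ge0}(z^\alpha-z)<M<1$. For large $k$, a sign change gives $z_{k+1}\le M$. If $z_k\le M$, the expression between the bars is at least $(1-M^{1-\alpha})z_k^\alpha>0$, so the sign changes again. Eventually, therefore,
$$\kappa z_k^\alpha\le z_{k+1}\le M,\qquad\kappa=(1-M^{1-\alpha})/2.$$
Taking logarithms gives $\liminf z_k\ge\kappa^{1/(1-\alpha)}$.

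Let $\alpha=0$ and let $k$ be large. If the sign changes, or if $z_k\le2$, then $z_{k+1}\le\theta_kK_k\le2$. If $z_k<1/3$, then $z_{k+1}\ge1/3$.

In both cases the claim follows, since $\frac12\le\eta\le1$. □

*Proof of Theorem 3*

*Step 1: the scales.* Put $\delta=c_0^2/768$ and $r_0=1$. Given $r_{j-1}$, choose a block $I_j$ of consecutive integers, of even length and after the previous blocks, such that
$$2h_k\le r_{j-1}\quad(k\in I_j),\qquad\sum_{k\in I_j}t_k^p\ge j\delta^{-j}.$$
Then put $r_j=\frac{c_0}2\min_{k\in I_j}h_k$, so that $r_j\le r_{j-1}/4$.

*Step 2: the functions.* Let $\chi(s)=\min(1,\max(0,s-1))$. For $r>0$ define
$$A_1(r)=1+\sum_{j\ge1\text{ odd}}\delta^j\chi(r/r_j),\qquad A_2(r)=1+\sum_{j\ge2\text{ even}}\delta^j\chi(r/r_j).$$
These functions are nondecreasing and take values in $[1,2]$. They tend to $1$ as $r\to0$, and $0\le rA_i'(r)\le2$ almost everywhere. Put
$$\varphi_i(y)=\int_0^{|y|}\big(r+r^\alpha A_i(r)\big)\,dr,$$
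$$f_1(x,y)=\tfrac12(x-1)^2+\varphi_1(y),\qquad f_2(x,y)=\tfrac12(x+1)^2+\varphi_2(y).$$

Both functions are 1-strongly convex. They belong to $\mathcal C_\alpha$: for $\alpha>0$ use $0\le(r^\alpha A_i)'\le4r^{\alpha-1}$, and for $\alpha=0$ use $A_i\le2$.

The Pareto set is $[-1,1]\times\{0\}$. Hypothesis H5 holds because $\varphi_i(y)\ge y^2/2$ and $(x\pm1)^2-(\bar x\pm1)^2\ge(x-\bar x)^2$, where $\bar x$ is the projection of $x$ onto $[-1,1]$.

The objectives will be $\eta f_1$ and $\eta f_2$, with $\eta\in[\frac12,1]$ chosen below. Equivalently, we use $f_1,f_2$ with steps $s_k=\eta t_k$.

For $r=|y|>0$, put
$$u=\tfrac12\big(\varphi_1'(r)+\varphi_2'(r)\big),\qquad v=\tfrac12r^\alpha\big(A_2(r)-A_1(r)\big).$$
The convex hull of the gradients consists of the vectors $(x+\xi,\ \operatorname{sgn}(y)(u+\xi v))$ with $|\xi|\le1$. The shortest one is obtained by projecting
$$\xi^*=-\frac{x+uv}{1+v^2}$$
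onto $[-1,1]$.

*Step 3: almost every run avoids the axis $y=0$.* Remove the axis and the lines $|y|=r_j$, $|y|=2r_j$. What remains is a countable union of open strips. At each point of a strip, the descent vector is given by one of three maps $H$ that are analytic on the strip, corresponding to $\xi=-1,1,\xi^*$.

Fix one point in each strip. At that point, $\det(I-s\,DH)$ vanishes for at most two values of $s$. Choose $\eta$ so that no $s_k$ is among these countably many values.

Each map $\mathrm{id}-s_kH$ then has an analytic Jacobian determinant that is not identically zero. Its inverse images of null sets are therefore null, and the same holds for each step of the algorithm. So the initial points whose run meets the axis form a null set. Fix a run $(x_k,y_k)$ that avoids the axis.

*Step 4: approach to $\mathcal P$.* We have $x_{k+1}=(1-s_k)x_k-s_k\xi_k$ with $|\xi_k|\le1$. Hence $\operatorname{dist}(x_k,[-1,1])\to0$ and $x_{k+1}-x_k\to0$.

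The sequence $y_k$ satisfies (6), with $K_k$ between $A_1(|y_k|)$ and $A_2(|y_k|)$. Given $\epsilon>0$, for large $k$,
$$|y_{k+1}|\le\max\big((1-s_k)|y_k|,\ 2s_k|y_k|^\alpha\big)\le\max\big((1-s_k)|y_k|,\ \epsilon\big).$$
Thus $y_k\to0$ and $K_k\to1$, and Lemma 4 applies.

*Step 5: the drift.* Put
$$\Delta_k=-(x_k+\xi_k^*)=\frac{v_k(u_k-x_kv_k)}{1+v_k^2}.$$
Since $y_k\to0$ and $x_k$ is bounded, we can write
$$\Delta_k=q_k\,|y_k|^{2\alpha}\,(A_2-A_1)(|y_k|),\qquad q_k\to\tfrac12 .$$
For $r\le r_{j-1}$, the definition of the $A_i$ gives
$$\left|(-1)^j(A_2-A_1)(r)-\delta^j\chi(r/r_j)\right|\le2\delta^{j+1}.$$

Let $j$ be large and $k\in I_j$. Then $q_k\in[\frac14,1]$ and $|y_k|\le2h_k\le r_{j-1}$, so
$$(-1)^js_k\Delta_k\ge-8\delta^{j+1}t_k^p .$$
If moreover $|y_k|\ge c_0h_k$, then $|y_k|\ge2r_j$ and
$$(-1)^js_k\Delta_k\ge\tfrac1{16}c_0^2\delta^jt_k^p .$$

Split $I_j$ into consecutive pairs. By Lemma 4, each pair contains an index of the second kind. As $t_{k+1}/t_k\to1$, that index carries at least a third of the pair's sum of $t_k^p$. Therefore
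$$(-1)^j\sum_{k\in I_j}s_k\Delta_k\ge\Big(\frac{c_0^2}{48}-8\delta\Big)\delta^j\sum_{k\in I_j}t_k^p\ge\frac{c_0^2}{96}\,j.\tag{7}$$

Suppose $\limsup x_k<1$. Since $u_kv_k\to0$, eventually $\xi_k^*>-1$. Then $\xi_k\le\xi_k^*$, and so $x_{k+1}-x_k\ge s_k\Delta_k$. For large even $j$, (7) contradicts the boundedness of $x_k$.

Thus $\limsup x_k=1$. The odd blocks give $\liminf x_k=-1$ in the same way. Since the increments tend to zero, every point of $\mathcal P$ is a cluster point. □

These runs visit only points of differentiability. The conclusion therefore does not depend on how subgradients are selected.

### 4.2 The second series

From now on we identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. Let $T$ be the triangle with vertices $V_j=e^{2\pi\mathrm ij/3}$, $j\in\mathbb Z/3\mathbb Z$. It contains the disc $|x|\le1/2$.

**Theorem 4** *Let $(t_k)$ be a σ-sequence with $\sum t_k/b_k=\infty$, and let $\epsilon>0$. There are three random strongly convex quadratics on $\mathbb R^3$, satisfying A1–A3, and a nonempty open set of initial points with the following property. From each of these points, with probability at least $1-\epsilon$, the cluster set of $(X_k)$ is a circle of positive radius in $\mathcal P$.*

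*Proof* Let $W$ be uniform on $\{-1,1\}$. On $\mathbb C\times\mathbb R$, put
$$f_j(x,y,w)=\tfrac12|x-V_j|^2+\tfrac12y^2+wy\big(1+\tfrac12\langle V_j,\mathrm ix\rangle\big).$$
The Hessians are at least $\frac12I$, assumptions A1–A3 hold, and $\mathcal P=T\times\{0\}$.

A batch average has the same form, with a symmetric random variable $w\in[-1,1]$ of variance $1/b_k$. Multiply the objectives by a small $\eta\le1$, so that the steps become $s_k=\eta t_k\le1/4$.

Suppose $|x|\le1/6$ and $|y|\le2$. Put $u=wy/2$ and $\gamma=w^2|x|^2/(4(1+u^2))$. The convex hull of the gradients consists of the vectors
$$\big(x-(1+\mathrm iu)a,\ \ y+w+\tfrac w2\langle a,\mathrm ix\rangle\big),\qquad a\in T.\tag{8}$$
Minimize the norm over all $a\in\mathbb C$. The optimality condition for the resulting vector $(d_x,d_y)$ is $(1-\mathrm iu)d_x=\frac12wd_y\,\mathrm ix$. Substituting $a=(x-d_x)/(1+\mathrm iu)$ in (8) gives $d_y=y+w-\gamma(y+d_y)$. Hence
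$$d_y=\frac{w+(1-\gamma)y}{1+\gamma},\qquad d_x=\mathrm i\zeta x,\qquad\zeta=\frac{wd_y(1+\mathrm iu)}{2(1+u^2)}.$$
Here $|d_y|\le3$, $|\zeta|\le3/2$ and $|a|\le\frac52|x|<\frac12$. So $a\in T$, and $(d_x,d_y)$ is the descent vector.

Both $\gamma$ and $u^2$ are even in $w$. By the symmetry of $w$,
$$\mathbb E[yd_y]\ge\tfrac12y^2,\qquad0\le\mathbb E\operatorname{Im}\zeta\le y^2,\qquad\mathbb E\operatorname{Re}\zeta\ge\frac1{8b_k}.\tag{9}$$

Start from $0<|x_0|<1/12$ and $|y_0|<\eta$. Let $N$ be the first index with $|x_N|>1/6$. By (8), the bound $|y_k|\le2$ is preserved until then.

For $k<N$, (9) gives $\mathbb E_ky_{k+1}^2\le(1-s_k)y_k^2+9s_k^2$. Hence
$$\mathbb E\sum_{k<N}s_ky_k^2=O(\eta^2),$$
and by Lemma 3, $y_k\to0$ almost surely on $\{N=\infty\}$.

For $k<N$ we also have $x_{k+1}=(1-\mathrm is_k\zeta_k)x_k$. The increment of $\log x_k$ is
$$s_k\operatorname{Im}\zeta_k-\mathrm is_k\operatorname{Re}\zeta_k+O(s_k^2).$$
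The stopped martingale $\sum_{k<N}s_k(\zeta_k-\mathbb E_k\zeta_k)$ has total variance $O(\eta^2)$. By (9) and Doob's inequality, $\sup_{k\le N}\big|\log|x_k/x_0|\big|$ has expectation $O(\eta)$.

For small $\eta$, this supremum is at most $\log2$ with probability at least $1-\epsilon$, and then $N=\infty$. Almost surely on that event, $|x_k|$ has a positive limit. By (9) and $\sum t_k/b_k=\infty$, the argument of $x_k$ tends to $-\infty$, with increments tending to zero. The cluster set is therefore a circle. □

**Corollary 1** *Let $0<\alpha<1$, and let $(t_k)$ be a σ-sequence with $t_{k+1}/t_k\to1$. The iterates converge almost surely, from every initial point and on every problem satisfying A1–A3 with strictly convex means, if and only if (1) holds.*

*Proof* Combine Theorems 1, 3 and 4. □

**Corollary 2** *Let $0\le\alpha<1$. Each of the following statements holds if and only if $\alpha\ge1/3$.*

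1. *The iterates converge for every σ-sequence, on every deterministic problem with coercive strictly convex objectives in $\mathcal C_\alpha$.*
2. *With $b_k=1$, the iterates converge almost surely for every nonincreasing σ-sequence, on every two-objective problem satisfying H5 whose sample functions are uniformly strongly convex and lie in a common class $\mathcal C_\alpha(L)$.*

*Proof* If $\alpha\ge1/3$, then $p\ge2$ and Theorems 1 and 2 apply. Otherwise $1\le p<2$, and Theorem 3 applies to the σ-sequence $t_k=(k+1)^{-1/p}$. □

*Remark 2* For the steps $t_k=1/(0.1+k^{0.6})$ used in the experiments of [12], the series $\sum t_k^p$ is finite exactly when $\alpha>1/4$.

### 4.3 Hypothesis H5 with more objectives

**Theorem 5** *Let $(t_k)$ be a σ-sequence, let $b_k=1$, and let $\epsilon>0$. There is a problem on $\mathbb R^2$ with eight objectives and three equally likely samples such that:*

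- *all sample functions are strongly convex with Lipschitz gradients;*
- *H5 holds and $\mathcal P=T$;*
- *from each point of a nonempty open set, with probability at least $1-\epsilon$, the cluster set of $(X_k)$ is a circle of positive radius in $\mathcal P$.*

Six objectives will fix the Pareto set. The other two will prescribe the descent vector near the origin.

Call a differentiable function *outward* if $\langle\nabla f(z),\nu\rangle\ge0$ for every $z\in\partial T$ and every outward normal $\nu$ to $T$ at $z$. For a nonempty closed convex set $Q\subset T$, the function $\operatorname{dist}^2(\cdot,Q)$ is outward. If $f$ is outward and $\mu$-strongly convex, and $z$ is the projection of $x$ onto $T$, then
$$f(x)-f(z)\ge\tfrac\mu2|x-z|^2.\tag{10}$$

**Lemma 5** *Let $d$ be a smooth planar vector field such that $e=d(0)$ is a unit vector and $\langle Dd(0)e,e\rangle>0$. There are two outward strongly convex functions $h^\pm$ with Lipschitz gradients such that, near $0$, the vector $d(x)$ is the shortest one in the segment $[\nabla h^-(x),\nabla h^+(x)]$.*

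*Proof* Integrating along the flow of $d$ gives smooth functions $\Phi,\Psi$ near $0$ with
$$\langle\nabla\Phi,d\rangle=|d|^2,\qquad\langle\nabla\Psi,d\rangle=0,\qquad\Phi(s\mathrm ie)=0,\qquad\Psi(s\mathrm ie)=s$$
for small real $s$. Thus $\nabla\Phi(0)=e$ and $\nabla\Psi(0)=\mathrm ie$. Differentiating the first equation at $0$ in the direction $e$ gives
$$\langle\nabla^2\Phi(0)e,e\rangle=\langle Dd(0)e,e\rangle>0.$$

Put $h^\pm=\Phi\pm\delta\Psi+K\Psi^2$, and write their Hessians at $0$ in the basis $(e,\mathrm ie)$. For small $\delta>0$, the first diagonal entry is positive. The term $K\Psi^2$ adds $2K$ to the second diagonal entry and changes no other entry. Both Hessians are therefore positive definite for large $K$.

The vectors $\nabla h^\pm-d$ are orthogonal to $d$ and equal $\pm\delta\mathrm ie$ at $0$. They point in opposite directions near $0$, so $d$ is the shortest vector of the segment there.

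It remains to extend each $h=h^\pm$ to the plane. Let $h_2$ be its second-order Taylor polynomial at $0$. Let $\psi$ be a smooth compactly supported function equal to $1$ near $0$. Replace $h$ by $h_2+\psi(x/r)(h-h_2)$. The Hessian of the second term is $O(r)$, so for small $r$ the result is strongly convex with Lipschitz gradient.

Finally add $K'\max(0,|x|-\frac14)^2$. This term vanishes near $0$, and its outward normal derivative on each side of $T$ is at least $K'/2$. For large $K'$, the sum is outward. □

*Proof of Theorem 5* Let $W$ be uniform on $\mathbb Z/3\mathbb Z$. Let $e_j$ and $\nu_j$ be the rotations of $V_j$ by $20^\circ$ and $-80^\circ$ respectively. Put
$$Q_j=\{x\in T:\langle x,\nu_j\rangle\ge\tfrac1{10}\}.$$

*Step 1: the objectives.* For $j\in\mathbb Z/3\mathbb Z$, define
$$u_j(x,w)=\tfrac12|x-V_j|^2+50\cdot1_{\{w=j\}}\operatorname{dist}^2(x,Q_j),$$
$$v_j(x,w)=\begin{cases}\frac12|x-V_{j+1}|^2,&w=j,\\[2pt] 50\,|x-V_j|^2,&w\ne j.\end{cases}$$
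Next put
$$d_w(x)=\big(1+2\langle(1+\mathrm i)x,e_w\rangle\big)(e_w-x).$$
We have $d_w(0)=e_w$ and $Dd_w(0)e_w=e_w$. Lemma 5 applied to $d_w$ supplies the last two objectives $h^\pm(\cdot,w)$.

Since $\sum_we_w=0$ and $\sum_w\langle y,e_w\rangle e_w=\frac32y$ for every $y$,
$$\mathbb E\,d_W(x)=(1+\mathrm i)x-x=\mathrm ix.\tag{11}$$

*Step 2: the Pareto set.* All sample functions are outward and strongly convex. By (10), $\mathcal P\subset T$.

The mean $\bar v_j$ is an isotropic quadratic with minimizer $M_j=(200V_j+V_{j+1})/201$. On $Q_j$, the mean $\bar u_j$ has gradient $x-V_j$. The set $Q_j$ contains $V_{j-1}$, $V_j$ and $M_j$, because their inner products with $\nu_j$ are $\cos40^\circ$, $\cos80^\circ$ and $(200\cos80^\circ-\cos20^\circ)/201$. All three exceed $1/10$.

It follows that the minimizer of a convex combination of $\bar u_j$ and $\bar v_j$ runs along $[V_j,M_j]$ as the weight varies. For $\bar v_j$ and $\bar u_{j+1}$, it runs along $[M_j,V_{j+1}]$.

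The continuous map from weights to minimizers thus sends a loop in the simplex once around $\partial T$. The simplex is contractible, so the image of this map contains every interior point of $T$. Hence $\mathcal P=T$, and (10) is H5.

*Step 3: the descent vector near $0$.* In sample $w$,
$$\langle\nabla u_w(0,w),e_w\rangle=\langle-V_w-10\nu_w,e_w\rangle=10\sin10^\circ-\cos20^\circ>0.$$
The gradients at $0$ of the other five functions $u_j,v_j$ are positive multiples of $-V_{w+1}$ or $-V_{w+2}$. They also have positive inner product with $e_w$.

Multiply these six objectives by a large constant, which preserves $\mathcal P$ and H5. On some disc $|x|<r\le1/4$, each of their gradients $g$ then satisfies $\langle g,d_w\rangle\ge|d_w|^2$. By Lemmas 1 and 5, after shrinking $r$, the descent vector of the eight objectives on this disc is exactly $d_w$.

*Step 4: the runs.* Multiply all objectives by a small $\eta$, and put $s_k=\eta t_k$. By (11), while $|X_k|<r$,
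$$X_{k+1}=(1-\mathrm is_k)X_k-s_k\xi_k,\qquad\mathbb E_k\xi_k=0,\quad|\xi_k|\le C.$$
Let $\Pi_k=\prod_{l<k}(1-\mathrm is_l)$. For small $\eta$, the modulus $|\Pi_k|$ increases from $1$ to a limit at most $2$. The argument of $\Pi_k$ tends to $-\infty$, with increments tending to zero.

The process $Z_k=X_k/\Pi_k$, stopped when $X_k$ leaves the disc, is a martingale with total variance $O(\eta^2)$. Take $r/6<|X_0|<r/3$. For small $\eta$, Doob's inequality gives $\sup_k|Z_k-X_0|\le r/8$ with probability at least $1-\epsilon$.

On that event $|X_k|\le11r/12$, so the run never leaves the disc. Also $Z_k$ converges almost surely, to a limit of modulus at least $r/24$. The cluster set of $X_k=\Pi_kZ_k$ is therefore a circle of positive radius. □

## 5 Conclusion

For coercive strictly convex means with Hölder gradients and a variance bound, and for σ-sequences with $t_{k+1}/t_k\to1$, condition (1) is necessary and sufficient for SMSGDA to converge on every problem. Its two series measure two drifts along the Pareto set, one caused by oscillation and the other by sampling. In the counterexamples the objective values also fail to converge, although the distance to the Pareto set tends to zero.

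Hypothesis H5 does not remove the first drift. In the setting of Theorem 2 it removes the second for two objectives, but it does not for eight.

We have not settled the single-sample case under H5 with three to seven objectives, the lower bound for irregular steps, or convergence of the points without strict convexity. Our results concern the exact descent vector and do not cover the gradient sampling approximation used in the experiments of [12].
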